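\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Conditions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}\def\cO{\mathcal O}
\def\va{\mathbf a}\def\vb{\mathbf b}\def\vv{\mathbf v}\def\vw{\mathbf w}
\def\vx{\mathbf x}\def\vy{\mathbf y}\def\mO{\mathbf 0}
\def\mA{\mathbf A}\def\mB{\mathbf B}\def\mC{\mathbf C}\def\mD{\mathbf D}
\def\mE{\mathbf E}\def\mF{\mathbf F}\def\mG{\mathbf G}\def\mH{\mathbf H}
\def\mI{\mathbf I}\def\mK{\mathbf K}\def\mM{\mathbf M}\def\mN{\mathbf N}
\def\mP{\mathbf P}\def\mQ{\mathbf Q}\def\mR{\mathbf R}\def\mT{\mathbf T}
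\def\mW{\mathbf W}\def\mX{\mathbf X}\def\mY{\mathbf Y}
\def\mSigma{\mathbf\Sigma}\def\mDelta{\mathbf\Delta}\def\mPhi{\mathbf\Phi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{High-Dimensional Partial Least Squares:\\
A Short Proof of the Deterministic Equivalents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial Least Squares (PLS) estimates the structure common to two datasets
from the singular vectors of their cross-covariance matrix. For data made of
low-rank joint and individual signals in Gaussian noise, L\'eger and Chatelain
found deterministic equivalents of the associated resolvents in the
high-dimensional regime. We give a short, self-contained proof of their
theorem. We write the resolvent as one block of the inverse of a block
tridiagonal matrix, and we delete the noise along a single test vector. The
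resulting rank-two identity controls bilinear forms and traces together, almost
surely, and for both datasets at once. What remains is a cubic equation and a
block elimination. The proof uses no Gaussian integration by parts, no
Poincar\'e inequality and no previously known spectral limit. It applies to all
bounded signals of sublinear rank. It also supplies a sign condition, missing
from the original statement, that identifies the correct root of the cubic.
\end{abstract}

\section{Introduction}

Given two sets of measurements $\mX\in\R^{n\times p}$ and
$\mY\in\R^{n\times q}$ on the same $n$ individuals, Partial Least Squares (PLS)
looks for combinations of the columns of $\mX$ and of $\mY$ that covary as
strongly as possible \cite{wegelin}. In the spectral version of the method,
PLS-SVD, the weights are singular vectors of $\mX^\top\mY$. Equivalently, they
are eigenvectors of the kernels
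\[
\mK\equiv\frac1{pq}\mY^\top\mX\mX^\top\mY,\qquad
\tilde\mK\equiv\frac1{pq}\mX^\top\mY\mY^\top\mX .
\]
We study these kernels when the three dimensions are comparable.

\begin{assumption}[Proportional regime]\label{ass:regime}
The dimensions $p$ and $q$ are functions of $n$, and $n/p\to\beta_p$,
$n/q\to\beta_q$ as $n\to\infty$, with $\beta_p,\beta_q\in(0,\infty)$.
\end{assumption}

The main theorem of L\'eger and Chatelain \cite[Section~3.1]{LC} approximates
the resolvents of $\mK$ and $\tilde\mK$ by explicit deterministic matrices,
under a signal-plus-noise model. Their analysis of the bulk, the spikes and the
singular vectors starts from this theorem. Our purpose is to prove it by a
short and elementary argument.

\subsection{Related Works}

\paragraph{PLS in High Dimensions}
For pure noise, the limiting singular value distribution of $\mX^\top\mY$ is
governed by a known cubic equation \cite{burda,swain}. The proof in \cite{LC},
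which is the closest work to ours, includes the signals by averaging over the
two noise matrices in turn, with Stein's lemma and the Nash--Poincar\'e
inequality. Mergny and Zdeborov\'a \cite{MZ} treat a model of pairwise
correlated spikes. They compute the resolvent on a subspace attached to the
signals, using finite-rank perturbation formulas, concentration and free
probability. Our variable $t$ below is, up to sign, the variable of their
cubic. A regression model with missing entries is analyzed in \cite{gjolbye}.

\paragraph{Linearization and Self-Consistent Equations}
Replacing a polynomial in random matrices by a larger matrix that is affine in
them is the linearization trick \cite{HT,anderson}. The inverse of such a matrix
approximately solves a matrix Dyson equation, for which general theories exist
\cite{AEK,LP}. The matrix $\mDelta$ of Appendix~\ref{app:main} is the residual
of that equation. We follow He, Knowles and Rosenthal \cite{HKR} in estimating
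this residual directly along arbitrary vectors, whatever the mean of the
matrix. They do so by cumulant expansions, for general entries and on much finer
spectral scales than ours.

\paragraph{Leave-One-Out Arguments}
Removing a column and comparing a quadratic form with a trace goes back to
Mar\v{c}enko and Pastur \cite{MP}; see \cite{yaskov} for a short version and
\cite{HLNV} for bilinear forms in non-centered models. Splitting a Gaussian
matrix into its action on a given vector and an independent remainder is also
classical, and underlies the conditioning technique of \cite{bolthausen,BM}.
None of these devices is ours. Our contribution is to combine them so that the
theorem of \cite{LC} follows from one elementary estimate.

\subsection{Summary of Contributions}

\begin{itemize}
\item \textbf{A short proof.} We prove the deterministic equivalents of
\cite{LC} under the original hypotheses, with almost sure convergence of both
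traces and bilinear forms (Theorem~\ref{thm:main}). The probabilistic part is
Lemma~\ref{lem:key}. The only random matrix result we quote is the standard
bound on the norm of a Gaussian matrix.
\item \textbf{Choice of the root.} In \cite{LC}, the scalar $m(z)$ is described
as the only root of a cubic in the upper half-plane. There can be two such roots
(Remark~\ref{rem:root}). We show that one more sign condition singles out the
intended one (Lemma~\ref{lem:root}).
\item \textbf{General signals.} The argument gives a closed formula for
arbitrary bounded signals of rank $o(n)$ (Proposition~\ref{prop:general}). The
decomposition into joint and individual parts is needed only to rewrite that
formula.
\end{itemize}

\paragraph{Outline of the paper}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:analysis} states
the results. Section~\ref{sec:compare} compares our argument with earlier ones,
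and Section~\ref{sec:discussion} discusses its scope. Complete proofs are in
Appendices~\ref{app:main} and~\ref{app:root}.

\section{Model for the Two Datasets}\label{sec:model}

\subsection{General Notations}

Vectors and matrices are set in bold, and $\C^+=\{z\in\C:\Im z>0\}$. The symbol
$\top$ is the transpose, without conjugation, and $*$ is the conjugate
transpose. We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\|\mC\|_1$ for the sum of the singular values of $\mC$. We use the inequalities
\[
|\Tr(\mC\mC')|\le\|\mC\mC'\|_1\le\|\mC\|_1\|\mC'\|,\qquad
\|\mC\|_1\le\rank(\mC)\,\|\mC\|.
\]
All matrices depend on $n$, and ``bounded'' means bounded uniformly in $n$.
Constants in $\cO(\cdot)$ may depend on the spectral parameter $z$, which is
fixed.

\subsection{Signal-Plus-Noise Model}

The model of \cite{LC} is
\begin{equation}\label{eq:model}
\mX=\mT_X\mP^\top+\mM+\mE,\qquad \mY=\mT_Y\mR^\top+\mN+\mF .
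\end{equation}
The entries of $\mE\in\R^{n\times p}$ and $\mF\in\R^{n\times q}$ are mutually
independent $\mathcal N(0,1)$ variables, and the other matrices are
deterministic. The joint signal has scores $\mT_X,\mT_Y\in\R^{n\times r}$ and
loadings $\mP\in\R^{p\times r}$, $\mR\in\R^{q\times r}$, with $r$ fixed. The
individual signals are $\mM$ and $\mN$.

\begin{condition}[Orthogonality]\label{cond:ortho}
We have $\mT_X^\top\mT_X=\mT_Y^\top\mT_Y=\mI_r$ and $\mT_X^\top\mT_Y=\mSigma$,
where $\mSigma$ is diagonal with diagonal entries in $(0,1]$. The products
$\mM^\top\mT_X$, $\mM^\top\mT_Y$, $\mN^\top\mT_X$, $\mN^\top\mT_Y$ and
$\mM^\top\mN$ vanish.
\end{condition}

\begin{assumption}[Size of the signals]\label{ass:size}
The ranks of $\mM$ and $\mN$ are bounded. The norms of $\mP$, $\mM$, $\mM\mP$
are $\cO(\sqrt p)$, and those of $\mR$, $\mN$, $\mN\mR$ are $\cO(\sqrt q)$.
\end{assumption}

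Most of the proof uses much less. Write the normalized data as
\begin{equation}\label{eq:normalized}
\mX_\circ\equiv\frac{\mX}{\sqrt p}=\mA+\frac{\mE}{\sqrt p},\qquad
\mY_\circ\equiv\frac{\mY}{\sqrt q}=\mB+\frac{\mF}{\sqrt q}.
\end{equation}
Until the last step we only need $\mA$ and $\mB$ to be real deterministic
matrices with
\begin{equation}\label{eq:lowrank}
\|\mA\|+\|\mB\|=\cO(1),\qquad \rank\mA+\rank\mB=o(n).
\end{equation}

\section{Analysis of the Resolvents in the High-Dimensional Regime}
\label{sec:analysis}

For $z\in\C^+$, let $\mQ(z)=(\mK-z\mI_q)^{-1}$ and
$\tilde\mQ(z)=(\tilde\mK-z\mI_p)^{-1}$. We first define the scalars that enter
their approximations (Lemma~\ref{lem:root}). We then state the theorem
(Theorem~\ref{thm:main}) and the general formula behind it
(Proposition~\ref{prop:general}).

\subsection{Scalar equations}

The equations of \cite{LC} are the cubic
\begin{equation}\label{eq:cubic}
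-\frac{\beta_p}{\beta_q}z^2m^3
+\Bigl(1+\beta_p-2\frac{\beta_p}{\beta_q}\Bigr)zm^2
+\Bigl[z-(1-\beta_q)\Bigl(\frac{\beta_p}{\beta_q}-1\Bigr)\Bigr]m+1=0
\end{equation}
and the Mar\v{c}enko--Pastur equation
\begin{equation}\label{eq:MP}
\zeta x^2-(\beta-1-\zeta)x+1=0 .
\end{equation}
To a number $m$ we attach
$\tilde m=\frac{\beta_p}{\beta_q}m-\frac1z\bigl(1-\frac{\beta_p}{\beta_q}\bigr)$
and $t=(1+zm)/\beta_q$, so that
\begin{equation}\label{eq:param}
zm=\beta_qt-1,\qquad z\tilde m=\beta_pt-1 .
\end{equation}
The left side of \eqref{eq:cubic} equals $\beta_q[t-m(t-1)(\beta_pt-1)]$. Hence
\eqref{eq:cubic} is equivalent to
\begin{equation}\label{eq:t}
zt=(t-1)(\beta_pt-1)(\beta_qt-1).
\end{equation}

\begin{lemma}[Choice of the roots]\label{lem:root}
Let $z,\zeta\in\C^+$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:cubic} has exactly one root $m=m(z)$ with
$\Im m\ge0$ and $\Im(zm)\ge0$. For this root, $m$, $\tilde m$, $t$ and
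$h\equiv-zm\tilde m$ lie in $\C^+$. Exchanging $\beta_p$ and $\beta_q$ exchanges
$m$ and $\tilde m$.
\item[(ii)] For $\beta>0$, equation \eqref{eq:MP} has exactly one root $x$ in
$\C^+$. Call it $m_X(\zeta)$ when $\beta=\beta_p$ and $m_Y(\zeta)$ when
$\beta=\beta_q$. Then $m_X(-1/m)=m_Y(-1/\tilde m)=h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We count the roots of \eqref{eq:t} in a half-disc; see Appendix~\ref{app:root}.
\end{proof}

\begin{remark}[On the second sign condition]\label{rem:root}
The condition $m\in\C^+$ used in \cite{LC} does not always determine the root.
Take $z=i\eta$ with $\eta\to\infty$, put $m=y/\sqrt z$ and divide
\eqref{eq:cubic} by $\sqrt z$. The equation tends to
$y-(\beta_p/\beta_q)y^3=0$. So there is a root
$m\sim-\sqrt{\beta_q/\beta_p}\,/\sqrt z$, which lies in $\C^+$ and has
$\Im(zm)<0$. The root intended in \cite{LC} is the limit of $\frac1q\Tr\mQ(z)$,
and Appendix~\ref{app:traces} shows that this is the root of
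Lemma~\ref{lem:root}. No formula of \cite{LC} is affected.
\end{remark}

\subsection{Deterministic equivalents}

\begin{definition}[Deterministic equivalent \cite{CL,LC}]\label{def:DE}
For $d\times d$ matrices $\mathbf Z$ (random) and $\bar{\mathbf Z}$
(deterministic), the notation $\mathbf Z\leftrightarrow\bar{\mathbf Z}$ means
that $\frac1d\Tr\bigl(\mC(\mathbf Z-\bar{\mathbf Z})\bigr)$ and
$\va^\top(\mathbf Z-\bar{\mathbf Z})\vb$ tend to zero almost surely whenever
$\mC$, $\va$, $\vb$ are deterministic with bounded norms.
\end{definition}

\begin{theorem}[Deterministic equivalents; L\'eger and Chatelain \cite{LC}]
\label{thm:main}
Consider the model \eqref{eq:model} under Assumptions~\ref{ass:regime}
and~\ref{ass:size} and Conditions~\ref{cond:ortho}. For every $z\in\C^+$, with
the scalars of Lemma~\ref{lem:root},
\[
\mQ(z)\leftrightarrow-\frac1{z\tilde m}\,\bar\mQ_Y\Bigl(-\frac1{\tilde m}\Bigr),
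\qquad
\tilde\mQ(z)\leftrightarrow-\frac1{zm}\,\bar\mQ_X\Bigl(-\frac1m\Bigr).
\]
Here, writing $m_X=m_X(\zeta)$ and $m_Y=m_Y(\zeta)$,
\begin{align*}
\bar\mQ_X(\zeta)=\biggl(&\frac1{m_X}\mI_p
+\frac{\mM^\top\mM+\mP\mP^\top}{p(1+m_X)}\\
&+\frac{1}{pq\,m_X(1+m_X)}\,\mP\mSigma\mR^\top
\Bigl(\frac{1+m_X}{m_X}\mI_q+\frac1q\mR\mR^\top\Bigr)^{-1}
\mR\mSigma\mP^\top\biggr)^{-1},\\
\bar\mQ_Y(\zeta)=\biggl(&\frac1{m_Y}\mI_q
+\frac{\mN^\top\mN+\mR\mR^\top}{q(1+m_Y)}\\
&+\frac{1}{pq\,m_Y(1+m_Y)}\,\mR\mSigma\mP^\top
\Bigl(\frac{1+m_Y}{m_Y}\mI_p+\frac1p\mP\mP^\top\Bigr)^{-1}
\mP\mSigma\mR^\top\biggr)^{-1}.
\end{align*}
The same holds if $\tilde m$ is defined with $q/p$ in place of its limit
$\beta_p/\beta_q$.
\end{theorem}

\begin{proof}
We realize $\mQ$ as a block of the inverse of a matrix that is affine in the
data. A rank-two identity lets us replace the noise in that matrix by four
normalized traces. These converge by Lemma~\ref{lem:root}, and the limiting
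matrix is inverted by block elimination. Appendix~\ref{app:main} gives all the
details.
\end{proof}

\subsection{Equivalents for general low-rank signals}

The elimination produces the matrix
\begin{equation}\label{eq:Phi}
\mPhi(\mA,\mB)\equiv\frac1h\mI_q
+\mB^\top\bigl(h\mI_n+(\mI_n+\mA\mA^\top)^{-1}\bigr)^{-1}\mB .
\end{equation}
Since $h\in\C^+$, we have $\Im\frac1{h+x}<0$ for real $x$. Diagonalizing
$\mA\mA^\top$ then gives $\Im(\vv^*\mPhi\vv)\le\Im(1/h)<0$ for every unit vector
$\vv\in\C^q$. Thus, for all real $\mA$ and $\mB$, the matrix $\mPhi$ is
invertible and
\begin{equation}\label{eq:Phibound}
\|\mPhi(\mA,\mB)^{-1}\|\le|h|^2/\Im h .
\end{equation}

\begin{proposition}[General signals]\label{prop:general}
Let the data be given by \eqref{eq:normalized}--\eqref{eq:lowrank}, under
Assumption~\ref{ass:regime}. For every $z\in\C^+$,
\[
\mQ(z)\leftrightarrow-\frac1{z\tilde m}\,\mPhi(\mA,\mB)^{-1}.
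\]
\end{proposition}

\begin{proof}
This is proved in Appendices~\ref{app:tools}--\ref{app:synthesis}, on the way to
Theorem~\ref{thm:main}.
\end{proof}

\section{Direction Removal versus Earlier Methods}\label{sec:compare}

The proof in \cite[Appendix~A]{LC} has three probabilistic stages. It first
shows that $\mQ$ concentrates around its mean. This takes Nash--Poincar\'e
bounds in each noise matrix for three quantities: the second and fourth moments
of bilinear forms, and the variance of traces. It then computes
$\E[\mQ\mid\mY]$ by applying Stein's lemma to three terms. The result is a new
random resolvent, whose mean requires Stein's lemma for three more terms.

Lemma~\ref{lem:key} replaces all three stages. Its identity \eqref{eq:key} holds
for every realization of the noise, so we never compute $\E\mQ$ or prove
concentration around it. The two noise matrices enter the block matrix in the
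same way, so there is no intermediate model with correlated noise. Traces need
no separate estimate, because they are averages of bilinear forms.

One could also approach the theorem through general results: bilinear form
estimates like those of \cite{HLNV}, applied to each dataset in turn, or the
theory of the Dyson equation \cite{HKR,AEK,LP}. The work then lies in the quoted
results, which rely on tools such as martingale or cumulant expansions and the
stability of a self-consistent equation. The perturbative route of \cite{MZ}
likewise needs the noise-only limits as an input. Here the signal stays inside
the matrix throughout, the bulk equation comes out of the same identity, and the
only uniqueness statement we need concerns scalar polynomials.

\section{Discussion and Concluding Remarks}\label{sec:discussion}

The deterministic equivalents of PLS-SVD follow from a rank-two resolvent
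identity and linear algebra. The proof also shows the role of each hypothesis.
Low rank removes the signals from the equations for the traces. Orthogonality
and the bounds on $\mM\mP$ and $\mN\mR$ serve only to pass from \eqref{eq:Phi}
to the formulas of Theorem~\ref{thm:main}.

The argument has two limits. It needs Gaussian noise, since the noise along an
arbitrary direction must be independent of the rest. And, like the proof in
\cite{LC}, it works at a fixed nonreal $z$ (the lower half-plane follows by
conjugation). Statements about individual outliers require control near the real
axis, and we do not reprove those of \cite{LC,MZ}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:root}(i), exchanging the two datasets turns the claim for
$\mQ$ into the claim for $\tilde\mQ$, so we only treat $\mQ$. Fix $z\in\C^+$.
Before Appendix~\ref{app:final}, the signals are only assumed to satisfy
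\eqref{eq:lowrank}.

\subsection{Preliminary tools}\label{app:tools}

With blocks of sizes $q,n,n,p$, define
\[
\mH=\begin{pmatrix}
-z\mI_q&\mY_\circ^\top&\mO&\mO\\
\mY_\circ&\mO&-\mI_n&\mO\\
\mO&-\mI_n&\mO&\mX_\circ\\
\mO&\mO&\mX_\circ^\top&-\mI_p
\end{pmatrix}=\mH_0+\mW .
\]
Here $\mH_0$ is the same matrix with $\mA,\mB$ in place of
$\mX_\circ,\mY_\circ$. The real symmetric matrix $\mW$ couples blocks $1$ and
$2$ through $\mF/\sqrt q$, and blocks $3$ and $4$ through $\mE/\sqrt p$.

The system $\mH\vx=\vy$ is solved by substitution:
\begin{gather*}
\vx_3=\mY_\circ\vx_1-\vy_2,\qquad
\vx_4=\mX_\circ^\top\vx_3-\vy_4,\qquad
\vx_2=\mX_\circ\vx_4-\vy_3,\\
(\mK-z\mI_q)\vx_1=\vy_1+\mY_\circ^\top
\bigl(\vy_3+\mX_\circ\vy_4+\mX_\circ\mX_\circ^\top\vy_2\bigr).
\end{gather*}
Since $\|\mQ\|\le1/\Im z$, the inverse $\mG=\mH^{-1}$ exists for every value of
the noise, and
\begin{equation}\label{eq:G}
\mG^\top=\mG,\qquad \mG_{11}=\mQ,\qquad
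\|\mG\|\le\kappa\equiv c\,(1+\|\mW\|)^6
\end{equation}
for a constant $c$. Subscripts on $\mG$ refer to blocks.

We quote one result \cite[Theorem~II.13]{DS}: for $x\ge0$, an $n\times d$ matrix
with independent $\mathcal N(0,1)$ entries has norm greater than
$\sqrt n+\sqrt d+x$ with probability at most $e^{-x^2/2}$. Consequently
$\|\mW\|$ and $\kappa$ have bounded moments of every order. By the
Borel--Cantelli lemma, they are also almost surely bounded.

\subsection{Removing one direction of the noise}\label{app:key}

Let $\mD=\diag(s_1\mI_q,s_2\mI_n,s_3\mI_n,s_4\mI_p)$, where
\[
s_1=\tfrac1q\Tr\mG_{22},\qquad s_2=\tfrac1q\Tr\mG_{11},\qquad
s_3=\tfrac1p\Tr\mG_{44},\qquad s_4=\tfrac1p\Tr\mG_{33}.
\]
With $\mDelta\equiv(\mW+\mD)\mG$, the relation $\mH\mG=\mI$ becomes
\begin{equation}\label{eq:dyson}
(\mH_0-\mD)\mG=\mI-\mDelta .
\end{equation}

\begin{lemma}\label{lem:key}
If $\mC$ is a deterministic complex matrix with $\|\mC\|_1=\cO(1)$, then
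$\Tr(\mC\mDelta)\to0$ almost surely.
\end{lemma}

\begin{proof}
It suffices to show that $\va^\top\mDelta\vb$ is $\cO(n^{-1/2})$ in $L^4$,
uniformly over deterministic complex unit vectors $\va,\vb$. Indeed, the
singular value decomposition of $\mC$ and the triangle inequality then give
$\E|\Tr(\mC\mDelta)|^4=\cO(n^{-2})$, which is summable. By linearity, we may
take $\va$ real and supported in a single block $i$. Let $j$ be the block
coupled to $i$ by $\mW$. Put $d=q$ if $i\le2$ and $d=p$ otherwise, so that
$s_i=\frac1d\Tr\mG_{jj}$.

Since $\va^\top\mW\va=0$, we can write
\[
\mW=\mW'+\va\vw^\top+\vw\va^\top,\qquad
\vw\equiv\mW\va,\qquad
\mW'\equiv(\mI-\va\va^\top)\mW(\mI-\va\va^\top).
\]
The vector $\vw$ is supported in block $j$, where its entries are independent
$\mathcal N(0,1/d)$ variables, and it is independent of $\mW'$. For instance, if
$i=1$ and $\va$ is viewed in $\R^q$, then $\vw$ is $\mF\va/\sqrt q$, while
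$\mW'$ is built from $\mE$ and $\mF(\mI_q-\va\va^\top)$. These are jointly
Gaussian and uncorrelated with $\mF\va$. The cases $i=2,3,4$ are the same, with
$\mF^\top,\mE^\top,\mE$ in the role of $\mF$.

The matrix $\mW'$ has the same block form as $\mW$, and $\|\mW'\|\le\|\mW\|$. By
\eqref{eq:G}, $\mG'=(\mH_0+\mW')^{-1}$ exists, is symmetric, and has norm at
most $\kappa$. Multiply the resolvent identity
$\mG=\mG'-\mG'(\va\vw^\top+\vw\va^\top)\mG$ by $\vw^\top=\va^\top\mW$ on the
left and by $\vb$ on the right, then add $s_i\va^\top\mG\vb$. This gives
\begin{equation}\label{eq:key}
\va^\top\mDelta\vb=\vw^\top\mG'\vb
-(\vw^\top\mG'\va)\,\vw^\top\mG\vb
-(\vw^\top\mG'\vw-s_i)\,\va^\top\mG\vb .
\end{equation}
The factors $|\vw^\top\mG\vb|\le\kappa\|\mW\|$ and $|\va^\top\mG\vb|\le\kappa$
are bounded in $L^8$. By the Cauchy--Schwarz inequality, it remains to check
that the other three factors are $\cO(n^{-1/2})$ in $L^8$.

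Condition on $\mW'$, and treat real and imaginary parts separately. The linear
forms $\vw^\top\mG'\vb$ and $\vw^\top\mG'\va$ give centered Gaussian variables
of variance at most $\|\mG'\|^2/d$. After diagonalization, each part of
$\vw^\top\mG'\vw-\frac1d\Tr\mG'_{jj}$ has the form
$\frac1d\sum_k\lambda_k(g_k^2-1)$, with $|\lambda_k|\le\|\mG'\|$ and independent
standard Gaussian $g_k$. In the eighth power of this sum, a term has mean zero
unless each of its indices is repeated, which leaves $\cO(n^4)$ terms. All these
variables therefore have conditional eighth moment $\cO(n^{-4}\|\mG'\|^8)$,
hence eighth moment $\cO(n^{-4})$. Finally,
$|s_i-\frac1d\Tr\mG'_{jj}|\le4\kappa/d$, because $\mG-\mG'$ has rank at most $2$
and norm at most $2\kappa$.
\end{proof}

\subsection{Limits of the four traces}\label{app:traces}

The blocks $(1,1)$, $(2,2)$, $(4,4)$, $(3,3)$ and $(3,2)$ of \eqref{eq:dyson}
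read
\begin{gather*}
-(z+s_1)\mG_{11}\simeq\mI_q,\qquad -s_2\mG_{22}\simeq\mI_n+\mG_{32},\\
-(1+s_4)\mG_{44}\simeq\mI_p,\qquad -s_3\mG_{33}\simeq\mI_n+\mG_{23},\qquad
-\mG_{22}\simeq s_3\mG_{32}.
\end{gather*}
In each case, $\simeq$ omits a block of $\mDelta$ and a block of $\mG$
multiplied by $\mA$, $\mB$ or a transpose of these. By Lemma~\ref{lem:key} and
\eqref{eq:lowrank}, almost surely $\kappa$ is bounded and all the omitted terms
have trace $o(n)$. Fix such an outcome.

Put $t_n=1+\frac1n\Tr\mG_{23}=1+\frac1n\Tr\mG_{32}$. The sequence
$(s_1,\dots,s_4,t_n)$ is bounded; let $(\sigma_1,\dots,\sigma_4,u)$ be a limit
point. Taking traces in the five relations and dividing by $q$ or $p$, we get
\begin{equation}\label{eq:five}
\begin{gathered}
-(z+\sigma_1)\sigma_2=1,\qquad -\sigma_1\sigma_2=\beta_qu,\\
-(1+\sigma_4)\sigma_3=1,\qquad -\sigma_3\sigma_4=\beta_pu,\qquad
-\sigma_1=\beta_q(u-1)\sigma_3 .
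\end{gathered}
\end{equation}
The first four equations give $z\sigma_2=\beta_qu-1$ and $\sigma_3=\beta_pu-1$.
The fifth, multiplied by $z\sigma_2/\beta_q$, then says that $u$ solves
\eqref{eq:t}. Thus $\sigma_2$ solves \eqref{eq:cubic}.

Now $s_2=\frac1q\Tr\mQ$ is an average of numbers $1/(\lambda-z)$ with
$\lambda\ge0$, so $\Im s_2\ge0$ and $\Im(zs_2)\ge0$. These inequalities pass to
the limit, and Lemma~\ref{lem:root} forces $\sigma_2=m$. Then $u=t$ and
$\sigma_3=z\tilde m$ by \eqref{eq:param}, and \eqref{eq:five} determines
$\sigma_1$ and $\sigma_4$. The limit point is therefore unique, and almost
surely
\begin{equation}\label{eq:Hbar}
\|\mH_0-\mD-\bar\mH\|\to0,\qquad
\bar\mH\equiv\begin{pmatrix}
m^{-1}\mI_q&\mB^\top&\mO&\mO\\
\mB&-m\mI_n&-\mI_n&\mO\\
\mO&-\mI_n&-z\tilde m\mI_n&\mA\\
\mO&\mO&\mA^\top&(z\tilde m)^{-1}\mI_p
\end{pmatrix}.
\end{equation}

\subsection{Synthesis}\label{app:synthesis}

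Eliminate the blocks of $\bar\mH$ from the last to the first. Since
$h=-zm\tilde m$, the successive pivots (Schur complements) are
\[
\frac1{z\tilde m}\mI_p,\qquad
-z\tilde m(\mI_n+\mA\mA^\top),\qquad
\frac1{z\tilde m}\bigl(h\mI_n+(\mI_n+\mA\mA^\top)^{-1}\bigr),\qquad
-z\tilde m\,\mPhi(\mA,\mB).
\]
Each has a bounded inverse: the third because $\Im h>0$, and the fourth by
\eqref{eq:Phibound}. As $\bar\mH$ is bounded, the block inversion formula shows
that $\bar\mH^{-1}$ exists and is bounded, and that its $(1,1)$ block is
$-\frac1{z\tilde m}\mPhi(\mA,\mB)^{-1}$. By \eqref{eq:dyson},
\[
\mG-\bar\mH^{-1}=-\bar\mH^{-1}(\mH_0-\mD-\bar\mH)\mG-\bar\mH^{-1}\mDelta .
\]
The first term tends to zero in norm almost surely, by \eqref{eq:Hbar}. For
deterministic $\mC$ with $\|\mC\|_1=\cO(1)$, Lemma~\ref{lem:key} applied to
$\mC\bar\mH^{-1}$ handles the second, so
$\Tr\bigl(\mC(\mG-\bar\mH^{-1})\bigr)\to0$ almost surely. Take $\mC$ supported
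in the $(1,1)$ block, and equal there to $\vb\va^\top$ or to $\frac1q$ times a
bounded matrix. Since $\mG_{11}=\mQ$, we obtain both limits of
Definition~\ref{def:DE}. This proves Proposition~\ref{prop:general}.

\subsection{Final simplifications}\label{app:final}

We return to the model \eqref{eq:model}, where
$\mA=(\mT_X\mP^\top+\mM)/\sqrt p$ and $\mB=(\mT_Y\mR^\top+\mN)/\sqrt q$ satisfy
\eqref{eq:lowrank}. Let $\theta=(1+h)/h$, which is not real. Applying the scalar
identity
\[
\Bigl(h+\frac1{1+x}\Bigr)^{-1}=\frac1{1+h}+\frac1{h(1+h)}\,\frac{x}{\theta+x}
\qquad(x\ge0)
\]
to $\mA\mA^\top$, we find
\[
\mPhi(\mA,\mB)=\frac1h\mI_q+\frac{\mB^\top\mB}{1+h}
+\frac{\mB^\top\mA(\theta\mI_p+\mA^\top\mA)^{-1}\mA^\top\mB}{h(1+h)} .
\]
The same holds for $\mA_0=\mT_X\mP^\top/\sqrt p$ in place of $\mA$. By
Conditions~\ref{cond:ortho},
\begin{gather*}
\mB^\top\mB=\tfrac1q(\mR\mR^\top+\mN^\top\mN),\qquad
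\mA^\top\mB=\mA_0^\top\mB=\tfrac1{\sqrt{pq}}\mP\mSigma\mR^\top,\\
\mA_0^\top\mA_0=\tfrac1p\mP\mP^\top,\qquad
\mA^\top\mA=\mA_0^\top\mA_0+\tfrac1p\mM^\top\mM .
\end{gather*}
As $h=m_Y(-1/\tilde m)$, it follows that
$\bar\mQ_Y(-1/\tilde m)=\mPhi(\mA_0,\mB)^{-1}$ exactly. Moreover, the resolvent
identity gives
\begin{multline*}
\bigl[(\theta\mI_p+\mA_0^\top\mA_0)^{-1}-(\theta\mI_p+\mA^\top\mA)^{-1}\bigr]
\frac{\mP}{\sqrt p}\\
=(\theta\mI_p+\mA^\top\mA)^{-1}\,\frac{\mM^\top}{\sqrt p}\,\frac{\mM\mP}{p}\,
\Bigl(\theta\mI_r+\frac1p\mP^\top\mP\Bigr)^{-1},
\end{multline*}
whose norm is $\cO(n^{-1/2})$ by Assumption~\ref{ass:size}. Hence
$\|\mPhi(\mA,\mB)-\mPhi(\mA_0,\mB)\|\to0$. By \eqref{eq:Phibound} the difference
of the inverses also tends to zero, and Proposition~\ref{prop:general} yields
the stated equivalent.

Lastly, using $q/p$ in place of $\beta_p/\beta_q$ changes $\tilde m$ by $o(1)$.
By continuity of the root $m_Y$ on $\C^+$, it changes $m_Y(-1/\tilde m)$ by
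$o(1)$. Such a change of $h$ moves $\mPhi(\mA_0,\mB)$, and by
\eqref{eq:Phibound} its inverse, by $o(1)$ in norm. \qed

\section{Proof of Lemma~\ref{lem:root}}\label{app:root}

(i) Equation \eqref{eq:t} has no real root, since $t=0$ is not a root and $z$ is
not real. At any root, \eqref{eq:param} and \eqref{eq:t} give
\[
\frac1m=\beta_pt+\frac1t-1-\beta_p,\qquad\text{so}\qquad
\Im\frac1m=\bigl(\beta_p-|t|^{-2}\bigr)\Im t .
\]
Also $\Im(zm)=\beta_q\Im t$. The two sign conditions therefore say exactly that
$t$ lies in the half-disc $\Omega_p=\{t:\Im t\ge0,\ \beta_p|t|^2\le1\}$.

A root on the circular arc of $\Omega_p$ would have
$1/m=2\beta_p\Re t-1-\beta_p\le-(1-\sqrt{\beta_p})^2\le0$. Then
$z=(\beta_qt-1)/m$ would have $\Im z\le0$. So no root lies on the boundary of
$\Omega_p$ for any $z\in\C^+$. By continuity of the roots, the number of roots
in $\Omega_p$ does not depend on $z$.

To count them, take $z=i\eta$ with $\eta\to\infty$. By Rouch\'e's theorem,
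\eqref{eq:t} has exactly one root in the disc $\beta_p|t|^2\le1$. For this root
$zt$ is bounded, so $t\to0$ and $zt\to-1$. Thus $t\sim i/\eta$ lies in
$\Omega_p$, and the count is one.

The root is interior to $\Omega_p$, so $t,m\in\C^+$. Equation \eqref{eq:t} is
symmetric in $\beta_p$ and $\beta_q$, so the analogous half-disc $\Omega_q$ also
contains exactly one root. The two half-discs are nested, so it is the same
root. This proves the exchange property and $\tilde m\in\C^+$. Finally,
\eqref{eq:param} and \eqref{eq:t} give $h=t/(1-t)\in\C^+$.

(ii) The map $u\mapsto x=u/(1-u)$ is a bijection of $\C^+$, and it turns
\eqref{eq:MP} into
\[
\zeta u+(u-1)(\beta u-1)=0 .
\]
The two roots are not real and their product is $1/\beta>0$, so exactly one lies
in $\C^+$. For $(\beta,\zeta)=(\beta_q,-1/\tilde m)$ and for
$(\beta,\zeta)=(\beta_p,-1/m)$, equations \eqref{eq:param} and \eqref{eq:t} show
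that $u=t$ is this root. It corresponds to $x=h$. \qed

\end{document}
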